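# Matrix Structures That Admit Least-Change Secant Updates of DFP and BFGS Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ be a linear space of real symmetric matrices containing a positive-definite matrix, and consider all secant data that a positive-definite member of $\mathcal S$ can match. We show that each of the following holds exactly when $\mathcal S$ is congruent to a Jordan algebra: the weighted least-change update is the same for all weights in $\mathcal S$ that match the data; some inner product, depending only on the data, gives a least-change update that preserves positive definiteness; some positive-definite secant update in $\mathcal S$, of any form, takes underestimates of a structured constant Hessian to underestimates. For an arbitrary matrix subspace $\mathcal S$, we show that fixed-scale methods in its translates need the structure only at the solution exactly when $\dim\mathcal Ss$ is the same for all $s\ne0$. Up to congruence, the spaces with both properties are the multiples of the identity, the Hermitian matrices over the reals, complex numbers or quaternions, and the $2\times2$ Hermitian matrices over the octonions. Each has an explicit convex Broyden class. These methods converge locally and $q$-superlinearly if, at the solution, the derivative is Hölder continuous, positive definite and in $\mathcal S$.

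## 1. Introduction

We study iterations

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad F:\mathbb R^n\to\mathbb R^n,\quad n\ge2, \tag{1.1}$$

in which every $B_k$ is confined to an affine subspace $\mathcal A\subseteq\mathbb R^{n\times n}$ with parallel subspace $\mathcal S$. For a step $s=x_+-x\neq0$ and $y=F(x_+)-F(x)$, set

$$\mathcal Q(y,s)=\{M:Ms=y\},\qquad \mathcal N(s)=\{M:Ms=0\},\qquad \mathcal K(s)=\mathcal S\cap\mathcal N(s).$$

Fix an inner-product norm on matrices. Among the points of $\mathcal A$ closest to $\mathcal Q(y,s)$, the one closest to $B$ is the *least-change secant update* $B_+$ of Dennis and Schnabel [4]. A *fixed-scale* method keeps one norm throughout. A *rescaled* method uses

$$\|M\|_W=(\operatorname{tr}W^{-1}MW^{-1}M^T)^{1/2}$$

with a symmetric positive-definite weight $W$ fitted to the latest step.

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|\cdot\|_{\mathcal F}$ for the Frobenius norm, and $P$ with a subscript for an orthogonal projection on a space of matrices. A *projector* is a symmetric idempotent matrix, and $M\preceq N$ means that $N-M$ is positive semidefinite.

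**The standard hypothesis.** We have $F(x_*)=0$, the map $F$ is differentiable on an open ball about $x_*$, and $|F'(x)-F'(x_*)|\le\gamma|x-x_*|^p$ on that ball for some $\gamma\geq0$ and $p\in(0,1]$.

With $\sigma=\max\{|x-x_*|,|x_+-x_*|\}$, this gives

$$|y-F'(x_*)s|\le\gamma\sigma^p|s|. \tag{1.2}$$

A method is *locally $q$-superlinearly convergent* if, for all $x_0$ near $x_*$ and all $B_0\in\mathcal A$ near $F'(x_*)$, the $B_k$ are nonsingular and the $x_k$ either reach $x_*$ or converge to it $q$-superlinearly.

Dennis and Walker [5] developed a convergence theory for general $\mathcal S$. Two conditions on $\mathcal S$ enter it. To deduce fixed-scale convergence from (1.2), they need the operators

$$(I-P_{\mathcal S}P_{\mathcal N(s)})^{-1}P_{\mathcal S}P^\perp_{\mathcal N(s)} \tag{1.3}$$

to be bounded uniformly in $s$. For rescaled methods, they need the projection onto $\mathcal S$ to be unaffected by the freedom left in the weight. They verify both conditions for the space of all matrices and for the symmetric matrices, and they point out that the second fails for sparsity.

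We ask which other structures behave as well as symmetry does. There are three answers.

1. The operators (1.3) are uniformly bounded exactly when $\dim\mathcal Ss$ is constant for $s\ne0$. Without this, structure at the solution alone does not guarantee local convergence (Theorem 3.1).
2. Let $\mathcal S$ consist of symmetric matrices and contain a positive-definite one, and take the weights from $\mathcal S$. Then the update is independent of the weight exactly when $\mathcal S$ is congruent to a Jordan algebra. Hereditary positive definiteness of a least-change update forces the same conclusion, and so does a weak order property of an arbitrary update (Theorem 4.2, our main result).
3. Exactly five families of such spaces satisfy both conditions (Theorem 5.2). In each, one obtains DFP and BFGS methods by projecting the usual correction onto $\mathcal S$ and multiplying it by a fixed integer (Theorems 5.4 and 5.5).

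The closest earlier work concerns sparsity. Sorensen [20] showed that sparsity, definiteness and the secant equation can conflict, and Toint [22] gave conditions under which they are compatible. Fletcher [11] obtained a positive-definite sparse update by solving a nonlinear problem at each step, and Yamashita [23] obtained one by relaxing the secant equation. Dennis and Walker [6] studied the sensitivity of sparse updates to errors in $y$. Martínez [16] extended the sufficient conditions of [5]. We know of no earlier characterization of the structures in 1–3.

Jordan algebras are known to answer some related questions. They describe ranges of positive unital projections [8], covariance models that are linear in both the matrix and its inverse [13], and doubly autoparallel submanifolds [17]. Kanamori and Ohara [15] use the fact that the unstructured secant set is doubly autoparallel. Our hypotheses are of a different kind, since they concern only maps from $\mathcal S$ to its own secant slices.

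In §2 we collect two lemmas. Fixed-scale methods are treated in §3, rescaled updates in §4, and the five families in §5. The algebra needed to list these families is in an appendix.

## 2. Least-change secant updates in a subspace

Let $\mathcal S$ be any subspace of $\mathbb R^{n\times n}$, with any inner-product norm on $\mathbb R^{n\times n}$. For a unit vector $u$, let $V_u$ be the surjection $M\mapsto Mu$, let $L_u$ be its restriction to $\mathcal S$, and put $G_u=(V_uV_u^*)^{-1/2}$. The distance from $M$ to $\mathcal Q(z,u)$ is $|G_u(Mu-z)|$. Hence, for $B\in\mathcal A$ and $u=s/|s|$,

$$B_+=B+T_u\Big(\frac{y-Bs}{|s|}\Big),\qquad T_u=(G_uL_u)^\dagger G_u, \tag{2.1}$$

where $\dagger$ denotes the Moore–Penrose inverse. Comparison with [5, (2.11)] shows that (1.3) is the map $M\mapsto T_u(Mu)$. If $\mathcal A\cap\mathcal Q(y,s)$ contains a matrix $W$, then it equals $W+\mathcal K(s)$, and

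$$B_+=W+P_{\mathcal K(s)}(B-W). \tag{2.2}$$

We say that $\mathcal S$ has *constant rank* if $\mathcal Ss=\{Ms:M\in\mathcal S\}$ has the same dimension for all $s\ne0$.

**LEMMA 2.1.** *If $\mathcal S$ has constant rank, then $T_u$ is continuous on the unit sphere. Otherwise it is unbounded there.*

*Proof.* The Moore–Penrose inverse is continuous on operators of a fixed rank, which gives the first assertion.

Suppose that $\|T_u\|\le c$ for all $u$. On the orthogonal complement of $\mathcal K(u)$ in $\mathcal S$ we have $T_uL_u=I$, and so $\|M\|\le c|Mu|$. Therefore $L_{u'}$ is injective on that complement whenever $|u'-u|$ is less than a positive constant independent of $u$. This gives $\dim\mathcal Su'\ge\dim\mathcal Su$, and equality follows by symmetry. Since the sphere is connected, the rank is constant. ∎

A *Hessian structure* is a linear space $\mathcal S$ of symmetric matrices whose set $\mathcal S_+$ of positive-definite members is nonempty. By a *Jordan algebra* we mean a linear space $\mathcal J$ of symmetric matrices that contains $I$ and is closed under squaring. A Hessian structure is of *Jordan type* if it equals $G\mathcal JG^T$ for such a $\mathcal J$ and a nonsingular $G$.

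A congruence acts by $M\mapsto GMG^T$, $s\mapsto G^{-T}s$ and $y\mapsto Gy$. It preserves secant equations and the order $\preceq$, and $\|GMG^T\|_{GWG^T}=\|M\|_W$.

Define

$$\mathcal U(s)=\bigcap_{K\in\mathcal K(s)}\ker K,$$

and let $R(s)$ be the projector onto $\mathcal U(s)$. This space contains $s$. It is the largest subspace on which a member of $\mathcal S$ is determined by its action on $s$.

**LEMMA 2.2.** *Let $\mathcal S=\mathcal J$ be a Jordan algebra, let $M,N\in\mathcal J$, and use the Frobenius inner product.*

(i) *$\mathcal J$ contains $MN+NM$, $MNM$ and the spectral projectors of $M$. If $W\in\mathcal J_+$, then $W^{\pm1/2}\in\mathcal J$ and $W^{-1/2}\mathcal JW^{-1/2}=\mathcal J$.*

(ii) *$P_{\mathcal J}$ commutes with the maps $X\mapsto MXM$ and $X\mapsto MX+XM$.*

(iii) *$R=R(s)$ is the smallest projector in $\mathcal J$ that fixes $s$.*

(iv) *$P_{\mathcal K(s)}M=(I-R)M(I-R)$.*

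*Proof.* Polarization gives $M\circ N:=MN+NM\in\mathcal J$, and $2MNM=M\circ(M\circ N)-M^2\circ N$. All polynomials in $M$ lie in $\mathcal J$, and (i) follows. The maps in (ii) are self-adjoint and leave $\mathcal J$ invariant, which proves (ii).

If $\{K_i\}$ is a basis of $\mathcal K(s)$, then $R$ is the projector onto the kernel of $\sum K_i^2$, so $R\in\mathcal J$. If a projector $Q\in\mathcal J$ fixes $s$, then $I-Q\in\mathcal K(s)$, so $(I-Q)R=0$. This proves (iii). Finally, the map $M\mapsto(I-R)M(I-R)$ is self-adjoint, takes $\mathcal J$ into $\mathcal K(s)$, and is the identity on $\mathcal K(s)$. ∎

By (i), if $\mathcal S$ is of Jordan type and $W\in\mathcal S_+$, then a single congruence takes $\mathcal S$ to a Jordan algebra and $W$ to $I$.

## 3. Structures for fixed-scale methods

Structure may be present at the solution and nowhere else. For example, let $r:\mathbb C^m\to\mathbb C^\ell$ be holomorphic and let $f=\frac12|r|^2$. The Hessian of $f$ on $\mathbb R^{2m}$ is the quadratic form

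$$h\mapsto|r'(x)h|^2+\operatorname{Re}\,r(x)^*r''(x)[h,h]. \tag{3.1}$$

It is given by a complex Hermitian matrix at a zero of $r$, but in general not at nearby points. The next theorem says when information of this kind is enough.

**THEOREM 3.1.** *For a subspace $\mathcal S\subseteq\mathbb R^{n\times n}$ and a fixed inner-product norm, the following are equivalent.*

(a) *$\mathcal S$ has constant rank.*

(b) *The operators (1.3) are bounded uniformly in $s\ne0$.*

(c) *For every translate $\mathcal A$ of $\mathcal S$, and every $F$ satisfying the standard hypothesis with $F'(x_*)$ nonsingular and in $\mathcal A$, the method (1.1), (2.1) is locally $q$-superlinearly convergent.*

*If they fail, then there is a counterexample to (c) in which $F$ is a quadratic polynomial, $B_0=F'(x_*)$, and $B_1$ is singular for some $x_0$ in every neighborhood of $x_*$. If $\mathcal S$ is also a Hessian structure, one may take $\mathcal A=\mathcal S$, take $F$ to be a gradient, and prescribe $F'(x_*)\in\mathcal S_+$.*

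*Proof.* Lemma 2.1 gives the equivalence of (a) and (b).

That (b) implies (c) is due to Dennis and Walker. In our notation, [5, Thms. 3.1, 3.3 and Lemma 3.2] give local $q$-superlinear convergence when $F'(x_*)\in\mathcal A$ is nonsingular and $\|T_u(y-F'(x_*)s)\|\le\alpha\sigma^p|s|$ for a constant $\alpha$. This inequality follows from (b) and (1.2).

Now suppose that (b) fails. By compactness there are unit vectors $u_j\to u$ such that

$$\tau_j:=\|T_{u_j}\|^{-1}\to0,\qquad \tau_jT_{u_j}\to T\ne0.$$

Choose $w$ with $M=Tw\ne0$. Let $g$ be the gradient of the cubic form

$$(w^Tx)(u^Tx)^2-\tfrac23(w^Tu)(u^Tx)^3.$$

Then $g$ is homogeneous of degree two and $g(u)=w$. For a nonsingular $J$ to be chosen below, put

$$F(x)=Jx+g(x),\qquad x_*=0,\qquad B_0=J,\qquad \mathcal A=J+\mathcal S.$$

The first step is $s=-x_0-J^{-1}g(x_0)$. By the inverse function theorem, every small $s$ arises from a point $x_0=-s+O(|s|^2)$ that depends smoothly on $s$. Then $x_1=O(|s|^2)$, and

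$$y-Js=g(x_1)-g(x_0)=-g(s)+O(|s|^3).$$

Take $s=t\tau_ju_j$, with $t$ in a compact subinterval of $(0,\infty)$. For large $j$, (2.1) shows that $B_1$ is continuous in $t$, and

$$B_1=J-t\tau_jT_{u_j}g(u_j)+O(\tau_j)\longrightarrow J-tM\qquad(j\to\infty). \tag{3.2}$$

Write $M=X\operatorname{diag}(1,\dots,1,0,\dots,0)Y$ with $X$ and $Y$ nonsingular, and choose $J=X\operatorname{diag}(1,3,\dots,3)Y$. Then $\det(J-tM)$ has opposite signs at $t=\frac12$ and $t=2$. For large $j$ the same is true of $\det B_1$, so $B_1$ is singular for an intermediate $t$. The iteration has not terminated, since $F(x_1)=y-Js=0$ would give $B_1=J$.

If $\mathcal S$ is a Hessian structure, let $J\in\mathcal S_+$ be arbitrary instead, and choose the sign of $w$ so that $M$ has a positive eigenvalue. The smallest eigenvalue of $J-tM$ is positive for small $t$ and negative for large $t$. The same argument applies to it in place of the determinant. ∎

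The passage from an unbounded pseudoinverse to the necessity of constant rank has a counterpart for $L^p$ estimates of differential operators; see [12].

The Hankel matrices have constant rank $n$. Indeed, if $w^TMs=0$ for every Hankel $M$, then the polynomials with coefficient vectors $w$ and $s$ have product zero, so $w=0$. Reversing the columns gives the same result for the space of all Toeplitz matrices.

A sparsity pattern that contains the diagonal and omits a position $(i,j)$ never has constant rank: compare $s=(1,\dots,1)^T$ with the coordinate vector $s=e_j$. The breakdown is then explicit. For $F(x)=x+x_j^2e_i$, $B_0=I$ and $x_0=\tau e_j-2\tau^2e_i$, Schubert's update makes row $i$ of $B_1$ zero. Thus [5, Thm. 3.5] needs more than sparsity of $F'(x_*)$; the usual assumption of sparsity throughout a neighborhood suffices. We claim no priority for this observation; compare [6].

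*Remark.* The obstruction comes from enforcing the secant equation as exactly as $\mathcal A$ allows. Let $J=F'(x_*)\in\mathcal A$ be nonsingular, and use $B_+=(P_{\mathcal A}P_{\mathcal Q(y,s)})^\ell B$ for a fixed $\ell\ge1$. Then (1.2) gives $\|B_+-J\|\le\|P_{\mathcal N(s)}(B-J)\|+O(\sigma^p)$. This is [5, (3.15)], from which the proofs in [5] give local $q$-superlinear convergence for every $\mathcal S$. Inexact sparse updates were studied by Steihaug [21].

## 4. Structures for rescaled updates

In [5, Thm. 4.2], the $\|\cdot\|_W$-orthogonal projection $P_{\mathcal S,W}$ is assumed to be the same for all symmetric positive-definite $W\in\mathcal Q(v,s)$, whenever $v^Ts>0$. This assumption leaves very few cases.

**PROPOSITION 4.1.** *A subspace satisfying this assumption is $\{0\}$, $\mathbb R^{n\times n}$, the symmetric matrices or the skew-symmetric matrices.*

*Proof.* Two weights that differ by a rank-one matrix lie in a common $\mathcal Q(v,s)$. Any two weights $W,W'$ can each be joined to $W+W'$ by positive semidefinite rank-one additions. So $P_{\mathcal S,W}$ is entirely independent of $W$.

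Its kernel is the Frobenius complement of $W^{-1}\mathcal SW^{-1}$, and hence $W\mathcal SW=\mathcal S$ for all $W$. Differentiating at $I$, we see that $\mathcal S$ is invariant under $M\mapsto XM+MX^T$ for symmetric $X$. Taking commutators gives the same for all $X$. Under this action, $\mathbb R^{n\times n}$ is the sum of two inequivalent irreducible subspaces, the symmetric and the skew-symmetric matrices. ∎

The weight stands for $F'(x_*)$, so it is natural to require that it have the structure too. Let $\mathcal A=\mathcal S$ be a Hessian structure, and put

$$\mathcal W(y,s)=\mathcal S_+\cap\mathcal Q(y,s).$$

Call $(s,y)$ *admissible* if $s\ne0$ and this set is nonempty. These are the pairs generated by strictly convex quadratics with Hessian in $\mathcal S$.

**THEOREM 4.2.** *For a Hessian structure $\mathcal S$, the following are equivalent.*

(a) *$\mathcal S$ is of Jordan type.*

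(b) *For every admissible pair and every $B\in\mathcal S$, the least-change secant update in $\|\cdot\|_W$ is the same for all $W\in\mathcal W(y,s)$.*

(c) *For every admissible pair there is an inner product whose least-change secant update maps $\mathcal S_+$ into itself.*

(d) *For every admissible pair there is a map $\Phi:\mathcal S_+\to\mathcal W(y,s)$ such that, for all $B\in\mathcal S_+$ and $W\in\mathcal W(y,s)$,*

$$B\preceq W\quad\text{implies}\quad\Phi(B)\preceq W.$$

(e) *For every admissible pair, the positive semidefinite matrices in $\mathcal S\cap\mathcal Q(y,s)$ have a least element in the order $\preceq$.*

*In this case, let the columns of $U$ be a basis of $\mathcal U(s)$, and put $Y=WU$ for any $W\in\mathcal W(y,s)$ and $D=(U^TY)^{-1}$. The update in (b) is*

$$B_+=(I-YDU^T)B(I-UDY^T)+YDY^T. \tag{4.1}$$

Condition (d) assumes no linearity, continuity or variational principle. It says that an underestimate of the unknown Hessian remains an underestimate. For the full symmetric space, every update in the convex Broyden class has this property. It is part of Fletcher's eigenvalue property [10], whose two-sided form underlies the explicit rates of Rodomanov and Nesterov [18]. The least element in (e) is then $yy^T/y^Ts$.

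*Proof.* All five statements are invariant under congruence.

*(a) implies (b) and (c).* Let $W\in\mathcal W(y,s)$. Formula (4.1) is covariant under congruence and independent of the basis $U$. To verify it, we may therefore assume that $\mathcal S$ is a Jordan algebra and $W=I$. With $R=R(s)$, formula (2.2) and Lemma 2.2(iv) give

$$B_+=R+(I-R)B(I-R). \tag{4.2}$$

This is (4.1), and it is positive definite if $B$ is. Two members of $\mathcal W(y,s)$ differ by an element of $\mathcal K(s)$, which annihilates $U$. Hence $Y$ does not depend on $W$.

*(b) implies (a).* Assume that $I\in\mathcal S$. Let $M\in\mathcal S$, let $Ms=\lambda s$ with $s\ne0$, and put $K=M-\lambda I\in\mathcal K(s)$. For small $t$, the matrix $W_t=I+tK$ belongs to $\mathcal W(s,s)$.

By (b) and (2.2), the $W_t$-orthogonal complement of $\mathcal K(s)$ in $\mathcal S$ is independent of $t$. For $N$ in that complement,

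$$\operatorname{tr}(W_t^{-1}KW_t^{-1}N)=0.$$

Differentiation at $t=0$ gives $\operatorname{tr}(K^2N)=0$. Thus the Frobenius projection $P_{\mathcal S}(K^2)$ lies in $\mathcal K(s)$. Since $M^2-K^2\in\mathcal S$,

$$[M^2-P_{\mathcal S}(M^2)]s=[K^2-P_{\mathcal S}(K^2)]s=0.$$

The eigenvectors of $M$ span $\mathbb R^n$, so $M^2\in\mathcal S$.

*(c) implies (d).* Let $\Phi$ be the update in (c), and let $W\in\mathcal W(y,s)$. If $N\in\mathcal S$ and $N\succeq0$, then $\Phi(W+tN)=W+tP_{\mathcal K(s)}N$ is positive definite for all $t>0$. Hence $P_{\mathcal K(s)}N\succeq0$. Apply this to $N=W-B$ in (2.2).

*(d) implies (e).* Fix $W_0\in\mathcal W(y,s)$. The matrices $\Phi(W_0/j)$, $j=1,2,\dots$, lie between $0$ and $W_0$. They therefore have a limit point $X\succeq0$ in $\mathcal S\cap\mathcal Q(y,s)$. For any $W\in\mathcal W(y,s)$ we have $W_0/j\preceq W$ for large $j$, so $X\preceq W$. Every positive semidefinite $X'\in\mathcal S\cap\mathcal Q(y,s)$ is the limit, as $t\downarrow0$, of $(1-t)X'+tW_0\in\mathcal W(y,s)$. Hence $X\preceq X'$.

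*(e) implies (a).* Assume that $I\in\mathcal S$. For $s\ne0$, let $X_s$ be the least positive semidefinite member of $\mathcal S$ that fixes $s$. It is nonzero and lies in the convex set

$$\mathcal C=\{X\in\mathcal S:0\preceq X\preceq I\}.$$

First, every extreme point of $\mathcal C$ is a projector, as is familiar in operator algebras. Suppose that $X\in\mathcal C$ and $Xz=\lambda z$, with $z\ne0$ and $0<\lambda<1$. Both $X/\lambda$ and $(I-X)/(1-\lambda)$ are positive semidefinite members of $\mathcal S$ that fix $z$. Therefore

$$\lambda X_z\preceq X,\qquad(1-\lambda)X_z\preceq I-X.$$

So $X\pm\min\{\lambda,1-\lambda\}X_z\in\mathcal C$, and $X$ is not extreme.

Second, $X_s$ is a projector. Suppose that $X_s=\frac12(X'+X'')$ with $X',X''\in\mathcal C$. Then $s^T(I-X')s=s^T(I-X'')s=0$, so both matrices fix $s$. Both therefore dominate $X_s$, and so both equal it. Thus $X_s$ is extreme.

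Third,

$$KX_s=0\qquad\text{for every }K\in\mathcal K(s). \tag{4.3}$$

Indeed, for small $t>0$ the matrices $I\pm tK$ are positive definite and fix $s$. Hence the two matrices $I-X_s\pm tK$ are positive semidefinite. Their sum vanishes on the range of $X_s$, so each of them does. This gives (4.3).

Finally, let $M\in\mathcal S$ have eigenspace $V$ for the eigenvalue $\lambda$. Among the projectors in $\mathcal S$ with range in $V$, including zero, choose one of largest rank and call it $Q$. If its range is not all of $V$, take $0\ne s\in V$ with $Qs=0$. Both $M-\lambda I$ and $Q$ belong to $\mathcal K(s)$. By (4.3), the range of $X_s$ lies in $V$ and is orthogonal to the range of $Q$. Then $Q+X_s$ contradicts the choice of $Q$.

Thus $\mathcal S$ contains all spectral projectors of $M$, and hence contains $M^2$. ∎

Formula (4.1) is Schnabel's multiple-secant DFP formula [19], with the extra secant equations supplied by the structure. Its BFGS companion is

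$$B-BU(U^TBU)^{-1}U^TB+YDY^T.$$

This also lies in $\mathcal S$ when $B\in\mathcal S_+$, because Lemma 2.2(iii) and a congruence show that $WU(U^TWU)^{-1}U^TW\in\mathcal S$ for every $W\in\mathcal S_+$.

A structure of Jordan type that contains $I$ is itself a Jordan algebra, by the observation following Lemma 2.2. So the theorem is easy to apply. The symmetric matrices commuting with any given set of matrices qualify. The symmetric Toeplitz matrices do not when $n\ge3$. A symmetric sparsity pattern containing the diagonal qualifies exactly when its graph is a disjoint union of complete graphs. For other connected patterns, the failure is not confined to exceptional steps.

**COROLLARY 4.3.** *Let $\mathcal S$ be the symmetric matrices with a sparsity pattern that contains the diagonal and whose graph is connected but not complete. Let $s$ and $y$ have no zero components, with $y^Ts>0$. Then $(s,y)$ is admissible, but the inner product in (c), the map in (d) and the least element in (e) all fail to exist for this pair.*

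*Proof.* For each edge $ij$, put $z_{ij}=s_je_i-s_ie_j$. Then $z_{ij}z_{ij}^T\in\mathcal K(s)$, and by connectedness these vectors span $s^\perp$. The matrix $\operatorname{diag}(y_i/s_i)+t\sum z_{ij}z_{ij}^T$ is positive definite for large $t$, which proves admissibility (compare [22]).

The implications from (c) to (d) to (e) were proved one pair at a time. So it suffices to exclude a least element $X$. Let $W\in\mathcal W(y,s)$ and $z=z_{ij}$. The matrix $W-zz^T/(z^TW^{-1}z)$ is positive semidefinite, lies in $\mathcal S\cap\mathcal Q(y,s)$, and annihilates $W^{-1}z$. Hence $XW^{-1}z=0$ for every edge. It follows that $X$ has rank one, so $X=yy^T/y^Ts$. This matrix has no zero entry, a contradiction. ∎

In particular, for such patterns no positive-definite sparse secant update, including that of [11], has property (d).

## 5. Structures for both kinds of method

We now combine the conditions of §§3 and 4. After a congruence we may work with a Jordan algebra. All projections in this section are Frobenius projections.

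**LEMMA 5.1.** *Let $\mathcal J$ be a Jordan algebra of constant rank. Then the projectors $R(s)$ have a common rank $d$. For $M\in\mathcal J$, $|u|=1$ and $z\ne0$,*

$$R(u)MR(u)=(u^TMu)R(u),\qquad \Lambda(z):=d\,P_{\mathcal J}(zz^T)=|z|^2R(z). \tag{5.1}$$

*Proof.* By Lemma 2.2(iv), $R(u)=I-P_{\mathcal K(u)}I=T_uu$. This is continuous by Lemma 2.1, so its rank $d$ is constant. By Lemma 2.2(iii), every nonzero projector in $\mathcal J$ has rank at least $d$.

Put $R=R(u)$. A spectral projector of $RMR$ for a nonzero eigenvalue lies in $\mathcal J$ and is dominated by $R$, so it equals $R$. Thus $RMR$ is a multiple of $R$, and evaluation at $u$ identifies the multiple. Taking traces gives $\operatorname{tr}(MR)=d\,u^TMu$ for all $M\in\mathcal J$, which is the second identity. ∎

Let $\mathbb K$ be $\mathbb R$, $\mathbb C$, the quaternions $\mathbb H$ or the octonions $\mathbb O$. Write $\mathcal H_m(\mathbb K)$ for the Hermitian $m\times m$ matrices over $\mathbb K$. They act on $\mathbb K^m$ by left multiplication, and we regard them as real symmetric matrices.

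**THEOREM 5.2.** *A Hessian structure is of Jordan type and has constant rank if and only if it is congruent to one of the following.*

| Structure | $n$ | $d$ |
|---|---|---|
| $\mathbb RI$ | any | $n$ |
| $\mathcal H_m(\mathbb R)$ | $m$ | $1$ |
| $\mathcal H_m(\mathbb C)$ | $2m$ | $2$ |
| $\mathcal H_m(\mathbb H)$ | $4m$ | $4$ |
| $\mathcal H_2(\mathbb O)$ | $16$ | $8$ |

The proof is in the appendix. For the rest of this section, $\mathcal J$ is one of these algebras. For $B\in\mathcal J_+$, $y^Ts>0$ and $0\le\phi\le1$, define

$$B_+=B+d\,P_{\mathcal J}\Big(\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}+\phi\,(s^TBs)\,vv^T\Big),\qquad v=\frac y{y^Ts}-\frac{Bs}{s^TBs}. \tag{5.2}$$

The matrix being projected is the usual Broyden correction, with $\phi=0$ for BFGS and $\phi=1$ for DFP. The pair $(s,y)$ need not be admissible. By Lemma 2.2(ii), the formula is covariant under congruence by any member of $\mathcal J_+$.

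For $\mathbb RI$ and $\phi=0$, (5.2) gives $(y^Ty/y^Ts)I$, one of the choices of Barzilai and Borwein [1]. For $\mathcal H_m(\mathbb C)$ and $\phi=0$, it is the natural complex transcription of BFGS,

$$B_+=B+\frac{yy^*}{\operatorname{Re}y^*s}-\frac{Bss^*B}{s^*Bs}.$$

Projections of BFGS matrices onto matrix algebras, without the factor $d$, appear in [7].

**LEMMA 5.3.** *The matrix (5.2) belongs to $\mathcal J_+$, and*

$$\det B_+\ge\Big(\frac{y^Ts}{s^TBs}\Big)^d\det B. \tag{5.3}$$

*If $(s,y)$ is admissible, then $B_+s=y$, and for $\phi=1$ the update is (4.1).*

*Proof.* For the first assertion we may take $B=I$, by covariance. Since $\Lambda(v)\succeq0$, we may also take $\phi=0$. Then

$$B_+=I-R(s)+X,\qquad X=\Lambda(y)/y^Ts\succeq yy^T/y^Ts.$$

By (5.1), the diagonal block of $B_+$ on $\mathcal U(s)$ is $cI_d$, where $c=s^TXs/s^Ts\ge y^Ts/s^Ts$. Since $X\succeq0$, the Schur complement of this block is at least the identity. This proves definiteness and (5.3).

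For an admissible pair, covariance lets us assume instead that $y=s=u$ with $|u|=1$. Put $b=u^TBu$ and $R=R(u)$. The matrix projected in (5.2) is then

$$(1+b)uu^T-uu^TB-Buu^T-(1-\phi)b\,vv^T.$$

Lemma 2.2(ii) and (5.1) give

$$B_+=R+(I-R)B(I-R)-(1-\phi)b\,\Lambda(v). \tag{5.4}$$

For $\phi=1$ this is (4.2). Also $Rv=u-RBRu/b=0$. If $v\ne0$, then $R\in\mathcal K(v)$, so $RR(v)=0$. In all cases $\Lambda(v)u=0$, and hence $B_+u=u$. ∎

**THEOREM 5.4.** *Let $F$ satisfy the standard hypothesis, with $F'(x_*)\in\mathcal J_+$. For any choices $\phi_k\in[0,1]$, the method (1.1), (5.2) with $B_0\in\mathcal J$ is locally $q$-superlinearly convergent.*

No structure, and no symmetry, is required of $F'(x)$ for $x\ne x_*$. In particular, the theorem applies to example (3.1) at a zero of $r$ where $r'$ is injective.

*Proof.* Changing variables by $F'(x_*)^{1/2}\in\mathcal J_+$, we may assume that $F'(x_*)=I$ and $x_*=0$. Put $E=B-I$, $u=s/|s|$ and $z=y/|s|$. Suppose that $\|E\|_{\mathcal F}\le\frac16$ and $|z-u|\le\frac12$.

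First let $z=u$, so that (5.4) applies. By (5.1), $\|ER\|_{\mathcal F}^2=\operatorname{tr}(RE^2R)=d|Eu|^2$. Therefore

$$\|(I-R)E(I-R)\|_{\mathcal F}\le\big(\|E\|_{\mathcal F}^2-d|Eu|^2\big)^{1/2}\le\|E\|_{\mathcal F}-3d|Eu|^2.$$

Moreover, $bv=-(I-uu^T)Eu$ and $b\ge\frac56$, so

$$\|b\Lambda(v)\|_{\mathcal F}=\sqrt d\,b|v|^2\le2d|Eu|^2.$$

The update is a smooth function of $(B,u,z,\phi)$ on the compact set under consideration. Hence there is a constant $\kappa$ such that, for general $z$,

$$\|B_+-I\|_{\mathcal F}\le\|E\|_{\mathcal F}-d|Eu|^2+\kappa|z-u|. \tag{5.5}$$

Take $\|E_0\|_{\mathcal F}\le\frac1{12}$, and take $x_0$ so small that $\gamma|x_0|^p\le\frac14$ and $\kappa\gamma|x_0|^p/(1-2^{-p})\le\frac1{12}$. If $\|E_k\|_{\mathcal F}\le\frac16$ and $|x_k|\le2^{-k}|x_0|$, then

$$|x_{k+1}|=\big|B_k^{-1}[E_kx_k+x_k-F(x_k)]\big|\le\tfrac65\big(\tfrac16+\tfrac14\big)|x_k|=\tfrac12|x_k|.$$

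By (1.2), $|z_k-u_k|\le\gamma2^{-kp}|x_0|^p$. Summing (5.5) gives $\|E_{k+1}\|_{\mathcal F}\le\frac16$, so both bounds hold for all $k$ by induction. The same sum shows that $\sum|E_ku_k|^2<\infty$. Consequently

$$F(x_{k+1})=(y_k-s_k)-E_ks_k=o(|s_k|).$$

Since $|F(x_{k+1})|\ge\frac34|x_{k+1}|$ and $|s_k|\le\frac32|x_k|$, the convergence is $q$-superlinear. ∎

With a line search, the BFGS member converges on uniformly convex problems even if the assumed structure is wrong. The proof is that of Byrd and Nocedal [2], which (5.3) makes available.

**THEOREM 5.5.** *Let $F=\nabla f$, where $f\in C^2(\mathbb R^n)$ and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. From any $x_0$ and any $B_0\in\mathcal J_+$, take steps $s_k=-\lambda_kB_k^{-1}F(x_k)$, $\lambda_k>0$, satisfying*

$$f(x_{k+1})\le f(x_k)+c_1F(x_k)^Ts_k,\qquad F(x_{k+1})^Ts_k\ge c_2F(x_k)^Ts_k,$$

*where $0<c_1<\frac12$ and $c_1<c_2<1$. Use $\lambda_k=1$ whenever it qualifies, and update by (5.2) with $\phi=0$. Then $x_k$ reaches the minimizer $x_*$ or converges to it $r$-linearly. If also $F'(x_*)\in\mathcal J$ and the standard hypothesis holds, the convergence is $q$-superlinear.*

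*Proof.* Let $\theta_k$ be the angle between $s_k$ and $B_ks_k$, and put

$$\psi_k=\frac{\operatorname{tr}B_k-\ln\det B_k-n}{d}\ge0,\qquad t_k=\frac{|B_ks_k|^2}{s_k^TB_ks_k},\qquad a_k=\frac{|y_k|^2}{y_k^Ts_k}-1-\ln\frac{y_k^Ts_k}{|s_k|^2}.$$

Since $P_{\mathcal J}$ preserves traces, (5.2) and (5.3) yield

$$\psi_{k+1}\le\psi_k+a_k-(t_k-1-\ln t_k)+\ln\cos^2\theta_k. \tag{5.6}$$

Here $a_k\le a:=L-1-\ln\mu$. Summing and using the arithmetic-geometric mean inequality, we obtain $\sum_{j<k}\cos^2\theta_j\ge ke^{-a-\psi_0}$. The line-search conditions give

$$f(x_{k+1})-f(x_*)\le(1-c\cos^2\theta_k)[f(x_k)-f(x_*)],\qquad c=2\mu c_1(1-c_2)/L.$$

This proves $r$-linear convergence.

Under the additional assumptions, change variables so that $F'(x_*)=I$. Inequality (5.6) holds in the new variables, and (1.2) makes $a_k$ summable. Hence $t_k\to1$ and $\theta_k\to0$, and

$$\frac{|(B_k-I)s_k|^2}{|s_k|^2}=(t_k^2-2t_k)\cos^2\theta_k+1\to0.$$

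For iterates converging to a minimizer with positive-definite Hessian, this condition implies that $\lambda_k=1$ qualifies for all large $k$ and that the convergence is $q$-superlinear [3, Thm. 6.4]. ∎

The classifications in §§4 and 5 concern linear spaces of symmetric matrices. They do not cover rescaled methods whose weights range over a general affine space or include a computed part.

## Appendix: Jordan algebras of constant rank

We prove Theorem 5.2. The block decomposition below is the classical one of Jordan, von Neumann and Wigner [14]. Constant rank enters through Lemma 5.1 and (A.1). We use Hurwitz's theorem [9, Ch. V]: a finite-dimensional real algebra with a unit and a Euclidean norm satisfying $|ab|=|a||b|$ is isometrically isomorphic to $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$.

**A1. Necessity.** Let $\mathcal J$ be a Jordan algebra of constant rank. We claim that

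$$\mathcal U(s)^\perp\subseteq\mathcal Js. \tag{A.1}$$

Let $w\perp\mathcal Js$. Then $w\perp s$ and $P_{\mathcal J}(sw^T+ws^T)=0$, so $R(s+w)=R(s-w)$ by (5.1). This projector fixes both $s$ and $w$. It has rank $d$, so it equals $R(s)$ by Lemma 2.2(iii). Thus $w\in\mathcal U(s)$, which proves (A.1).

Choose nonzero vectors $s_1,\dots,s_m$ successively, each orthogonal to the ranges of the preceding projectors $R_i=R(s_i)$, until no choice remains. For $i<j$ we have $R_i\in\mathcal K(s_j)$, so $R_iR_j=0$. Hence $\sum R_i=I$ and $n=md$.

Partition matrices into $d\times d$ blocks, using orthonormal bases of these ranges. By (5.1), the diagonal blocks of members of $\mathcal J$ are scalar. If $m=1$, then $\mathcal J=\mathbb RI$, so assume that $m\ge2$.

For $M\in\mathcal J$ and $i\ne j$, the algebra contains

$$R_iMR_j+R_jMR_i=(R_i+R_j)M(R_i+R_j)-R_iMR_i-R_jMR_j.$$

Thus $\mathcal J$ consists of all symmetric matrices with scalar diagonal blocks whose $(i,j)$ blocks lie in certain subspaces $\mathcal X_{ij}=\mathcal X_{ji}^T$.

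Squaring a member with just two nonzero blocks $X\in\mathcal X_{ij}$ and $X^T$ shows that $XX^T$ is scalar. So every member of $\mathcal X_{ij}$ is a multiple of an orthogonal matrix, and evaluation at any nonzero vector is injective on $\mathcal X_{ij}$. By (A.1), evaluation at $s_j$ is onto $\mathbb R^d$. Therefore $\dim\mathcal X_{ij}=d$.

Change the bases in blocks $2,\dots,m$ so that $I\in\mathcal X_{1j}$ for every $j\ge2$. Fix a unit vector $e\in\mathbb R^d$. For $a\in\mathbb R^d$, let $X(a)$ be the unique member of $\mathcal X_{12}$ with $X(a)e=a$, and define $ab=X(a)b$. This product is bilinear, has $e$ as a two-sided unit, and satisfies $|ab|=|a||b|$. By Hurwitz's theorem it defines one of the four algebras $\mathbb K$. If $m=2$, then $\mathcal J=\mathcal H_2(\mathbb K)$.

Let $m\ge3$. Closure under $MN+NM$ gives

$$\mathcal X_{ij}\mathcal X_{jk}\subseteq\mathcal X_{ik}\qquad\text{for distinct }i,j,k.$$

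Taking $j=1$ shows that every $\mathcal X_{ik}$ contains $I$. Comparing dimensions then gives $\mathcal X_{ij}=\mathcal X_{ik}=\mathcal X_{jk}$. So all these spaces coincide and are closed under multiplication. Evaluation at $e$ gives $X(a)X(b)=X(ab)$, which is the associative law. Hence $\mathbb K\ne\mathbb O$ and $\mathcal J=\mathcal H_m(\mathbb K)$.

**A2. Sufficiency.** The case $\mathbb RI$ is clear. For associative $\mathbb K$, the square of a Hermitian matrix is Hermitian. The unitary group of $\mathbb K^m$ is transitive on the unit sphere and preserves $\mathcal H_m(\mathbb K)$ under conjugation, so the rank is constant.

A member of $\mathcal H_2(\mathbb O)$ has the form

$$M=\begin{pmatrix}\alpha I&X(a)\\X(a)^T&\beta I\end{pmatrix},\qquad X(a)^TX(a)=|a|^2I,$$

where $X(a)$ is left multiplication by $a$. Its square has the same form, with parameters $\alpha^2+|a|^2$, $\beta^2+|a|^2$ and $(\alpha+\beta)a$.

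Let $s=(s',s'')\ne0$. If $s''=0$, then $Ms=0$ means that $\alpha=0$ and $a=0$. If $s''\ne0$, write $s'=X(c)s''$. Then $Ms=0$ means that $a=-\alpha c$ and $\beta=\alpha|c|^2$. In both cases $\dim\mathcal K(s)=1$, so the rank is constant. ∎

## References

[1] J. BARZILAI AND J. M. BORWEIN (1988), *Two-point step size gradient methods*, IMA J. Numer. Anal., 8, pp. 141–148.

[2] R. H. BYRD AND J. NOCEDAL (1989), *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26, pp. 727–739.

[3] J. E. DENNIS, JR. AND J. J. MORÉ (1977), *Quasi-Newton methods, motivation and theory*, SIAM Rev., 19, pp. 46–89.

[4] J. E. DENNIS, JR. AND R. B. SCHNABEL (1979), *Least change secant updates for quasi-Newton methods*, SIAM Rev., 21, pp. 443–459.

[5] J. E. DENNIS, JR. AND H. F. WALKER (1981), *Convergence theorems for least-change secant update methods*, SIAM J. Numer. Anal., 18, pp. 949–987. Erratum (not consulted), 19 (1982), p. 443.

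[6] ——— (1985), *Least-change sparse secant update methods with inaccurate secant conditions*, SIAM J. Numer. Anal., 22, pp. 760–778.

[7] C. DI FIORE, S. FANELLI, F. LEPORE AND P. ZELLINI (2003), *Matrix algebras in quasi-Newton methods for unconstrained minimization*, Numer. Math., 94, pp. 479–500.

[8] E. G. EFFROS AND E. STØRMER (1979), *Positive projections and Jordan structure in operator algebras*, Math. Scand., 45, pp. 127–138.

[9] J. FARAUT AND A. KORÁNYI (1994), *Analysis on Symmetric Cones*, Oxford University Press, Oxford.

[10] R. FLETCHER (1970), *A new approach to variable metric algorithms*, Comput. J., 13, pp. 317–322.

[11] ——— (1995), *An optimal positive definite update for sparse Hessian matrices*, SIAM J. Optim., 5, pp. 192–218.

[12] A. GUERRA AND B. RAIŢĂ (2020), *On the necessity of the constant rank condition for $L^p$ estimates*, C. R. Math. Acad. Sci. Paris, 358, pp. 1091–1095.

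[13] S. T. JENSEN (1988), *Covariance hypotheses which are linear in both the covariance and the inverse covariance*, Ann. Statist., 16, pp. 302–322.

[14] P. JORDAN, J. VON NEUMANN AND E. WIGNER (1934), *On an algebraic generalization of the quantum mechanical formalism*, Ann. of Math., 35, pp. 29–64.

[15] T. KANAMORI AND A. OHARA (2010), *A Bregman extension of quasi-Newton updates I: An information geometrical framework*, arXiv:1010.2847.

[16] J. M. MARTÍNEZ (1990), *Local convergence theory of inexact Newton methods based on structured least change updates*, Math. Comp., 55, pp. 143–167.

[17] A. OHARA, H. ISHI AND T. TSUCHIYA (2024), *Doubly autoparallel structure and curvature integrals*, Inf. Geom., 7.

[18] A. RODOMANOV AND YU. NESTEROV (2021), *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188, pp. 744–769.

[19] R. B. SCHNABEL (1983), *Quasi-Newton methods using multiple secant equations*, Tech. Rep. CU-CS-247-83, University of Colorado, Boulder.

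[20] D. C. SORENSEN (1981), *An example concerning quasi-Newton estimation of a sparse Hessian*, ACM SIGNUM Newsletter, 16, pp. 8–10.

[21] T. STEIHAUG (1984), *On the sparse and symmetric least-change secant update*, Math. Comp., 42, pp. 521–533.

[22] PH. L. TOINT (1981), *A note about sparsity exploiting quasi-Newton updates*, Math. Programming, 21, pp. 172–181.

[23] N. YAMASHITA (2008), *Sparse quasi-Newton updates with positive definite matrix completion*, Math. Programming, 115, pp. 1–30.
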